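\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Optimal dividends for a NatCat insurer with an arbitrary\\ and possibly hidden climate tipping point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study optimal dividends for an insurer whose claims follow a shot-noise Cox process with parameters that change at a climate tipping point. Albrecher, Azcue and Muler treated this problem for an Erlang distributed tipping time and fully observable states. We remove both assumptions: the tipping time may have any law, the intensity may be hidden, and the insurer may receive a bounded number of announcements about the tipping point. The value function is the unique solution, at bounded distance from the surplus, of a dynamic programming equation. A surplus grid of mesh $\delta$ approximates it with error $O(\delta\log^2(1/\delta))$, uniformly in the surplus, the filter and the law of the tipping time. Although the filter is infinite-dimensional, a multilevel Monte Carlo scheme computes the value, and each decision of an $\eps$-optimal strategy, to accuracy $\eps$ at cost $\exp(O(\log^2(1/\eps)))$, where a draw from the predictive law counts as one operation. The cost is polynomial in $1/\eps$ if catastrophes are seen only through their claims, and the claim sizes have densities of bounded variation and affect neither the filter nor the premium. Under additional moment and independence conditions, unconditional simulation of the intensity suffices. We also show that the bound on the retained surplus which underlies the earlier finite grid fails in general, and we replace it by an exponential estimate.
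\end{abstract}

\section{Introduction}

Claims from natural catastrophes (NatCat) arrive in clusters, and their frequency and severity respond to climate change. Part of this change may be abrupt and irreversible, see Lenton et al.\ \cite{Lenton}. A classical way to assess such a portfolio is de Finetti's criterion \cite{deF}, the expected discounted dividends paid until ruin. Albrecher, Azcue and Muler \cite{AAM24} studied this criterion for a shot-noise Cox claim process, and in \cite{AAM25} they added a tipping point at which the parameters deteriorate. They characterize the value function as the smallest viscosity supersolution of a Hamilton-Jacobi-Bellman equation, and state that it is a uniform limit of solutions on finite grids. Their method needs an Erlang tipping time with observable stages, as well as an observable claim intensity. They note that hidden stages lead to a filtering problem and that numerical errors may accumulate over the stages, and they leave weaker assumptions to future research.

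In this paper we prove a characterization and a uniform approximation without these assumptions. The tipping time can have any law, including one with atoms. The insurer sees the claims, at most $r$ announcements about the environment, and possibly reports of the catastrophes. Our main result is Theorem \ref{main}. It identifies the value function as the unique solution, at bounded distance from the surplus, of a dynamic programming equation. It also bounds the error of a surplus grid by $C\delta\log^2(1/\delta)$, where $C$ depends neither on the law of the tipping time nor on the filter.

Since the filter is a probability measure, a grid in the surplus is not yet an algorithm. We therefore construct a finite randomized scheme. Given draws from the predictive law of the next event, it reaches accuracy $\eps$ at quasi-polynomial cost for arbitrary claim laws. The cost is polynomial when catastrophes are unreported and the claim sizes have densities of bounded variation and influence neither the filter nor the premium. In that case, under finite means and a restriction on the announcements, the conditional law of the intensity need not be computed at all.

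One step of the earlier work has to be corrected on the way. The grids in \cite{AAM24,AAM25} are cut off at a level above which all surplus is claimed to be paid out. Without a future tipping point this level is $p/q$, the premium rate divided by the discount rate. Proposition \ref{counter} shows that the claim is false for some parameters, and then uniform convergence with this cutoff fails too. Proposition \ref{tail} provides a substitute. For the model of \cite{AAM25} we obtain a modified finite grid whose error bound is quadratic in the number of Erlang stages (Corollary \ref{erlang}).

Dividend problems under partial information have been studied for diffusion models with finite-dimensional filters, see Leobacher et al.\ \cite{LST}, Sz\"olgyenyi \cite{Sz}, De Angelis \cite{DA} and Gao et al.\ \cite{GLH}. Aubert et al.\ \cite{ACL} consider dividends under an observable Hawkes intensity, and Brachetta et al.\ \cite{BCCS} consider reinsurance under an unobservable clustered intensity. We are not aware of an approximation result for dividends under a hidden shot-noise intensity. Dynamic programming from one jump to the next is standard, see Davis \cite{Davis}. Miao \cite{Miao} uses it with payment plans like ours in a renewal model, together with a clipping argument similar to the one behind Proposition \ref{lip}. The surplus grid is adapted from Azcue and Muler \cite{AM21}.

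Our simulation scheme is a version of the multilevel fixed-point method of Beck, Jentzen, Kleinberg and Kruse \cite{BJKK}. Their polynomial bound requires a finite action set, and its exponent grows with the number of actions. Meunier et al.\ \cite{MRZ} allow general action sets for entropy-regularized problems. Here an action is a whole payment plan, there is no regularization, and claims can arrive at an unbounded rate. Two observations overcome this. An exponential weight in the surplus gives a contraction regardless of the claim frequency. Moreover, the monotonicity of payment plans and the smoothing by the claim size give a sampling error that does not deteriorate as the grid is refined.

Section \ref{s2} introduces an auxiliary problem, and Section \ref{s3} its dynamic programming equation. Section \ref{s4} deals with large surplus levels. Section \ref{s5} presents the numerical scheme, which Section \ref{s6} applies to the tipping point model. Section \ref{s7} discusses examples and Section \ref{s8} concludes. The proofs are collected in the Appendix.

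\section{An auxiliary optimization problem}\label{s2}

We begin with a problem in which claims are driven by an abstract information process. The units of time and money are chosen so that the discount rate and the upper bound on the premium rate both equal $1$.

Let $\cH$ be a Borel space of information states, with Borel maps $p:\cH\to[0,1]$ and $m:\cH\to\{0,\dots,r\}$. Here $p(h)$ is the premium rate until the next event, and $m(h)$ will count the announcements that can still occur. A Borel kernel $\Prob_h$ gives the law of a triple $(T,H',F)$. It consists of the time $T\in(0,\infty)$ until the next event, the next state $H'$, and a probability measure $F$ on $[0,\infty)$. Given the triple, the loss $U$ at that event has law $F$. Events without a claim have $U=0$. A claim that carries information is covered by taking for $F$ the point mass at its size.

Let $H_0=h$. Given the information $\mathcal F_n$ available at the $n$th event, $(T_{n+1},H_{n+1},U_{n+1})$ has the law of $(T,H',U)$ under $\Prob_{H_n}$. The filtration may contain further variables, such as independent randomization. We assume $\tau_n=T_1+\dots+T_n\to\infty$ a.s.

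A \emph{plan} for $(x,h)$ is a non-decreasing right-continuous function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(t)\le x+p(h)t$. It specifies the cumulative dividends as long as no event occurs. With $\ell(0-)=0$, its discounted payments before time $t>0$ are
\begin{equation}\label{D}
D(\ell,t)=\int_{[0,t)}e^{-s}\,d\ell(s)=e^{-t}\ell(t-)+\int_0^te^{-s}\ell(s)\,ds .
\end{equation}
A strategy chooses an $\mathcal F_n$-measurable plan $\ell_n$ for $(X_n,H_n)$, where $X_0=x$ and
\[
X_{n+1}=X_n+p(H_n)T_{n+1}-\ell_n(T_{n+1}-)-U_{n+1},
\]
until $X_n<0$ for the first time. This is the usual form of an adapted strategy in the filtration of a marked point process. The optimal value function is
\[
V(x,h)=\sup\ \E\sum_{n\ge0}I_{\{X_0,\dots,X_n\ge0\}}\,e^{-\tau_n}D(\ell_n,T_{n+1}).
\]
All value functions are set to zero for negative surplus. Put $\psi(h)=V(1,h)-1$. The following conditions are meant for all $h\in\cH$.

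\medskip\noindent\textbf{Assumption (A1):} $m(H')\le m(h)$ a.s., and $\E_h[e^{-(T+U)/2};\,m(H')=m(h)]\le\gamma_0$ for a constant $\gamma_0<1$.

\medskip\noindent\textbf{Assumption (A2):} $\E_h[\psi(H');\,U>0,\ p(h)T-U\in B]\le C_1|B|$ for every interval $B$.

\medskip\noindent\textbf{Assumption (A3):} On $\{m(H')=m(h)\}$, $F$ has a.s.\ a density with total variation on $\mathbb R$ at most $K$.

\medskip
Assumption (A1) is in force throughout. The other two are used only where stated. Let $\gamma=(1+\gamma_0)/2$ and $a_0=2/(1-\gamma_0)$. For $a\ge a_0$ define the weight
\[
W(x,h)=e^{x/2}a^{m(h)},\qquad x\in\mathbb R .
\]

\begin{lemma}\label{weight}
For $s\in(0,1]$ we have $\E_h[e^{-T}W(x+p(h)T-U,H')^s]\le\gamma^sW(x,h)^s$.
\end{lemma}

\section{The dynamic programming equation for the auxiliary problem}\label{s3}

The time to the next event may have atoms, so we use an integral equation rather than a differential one. Define
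\begin{equation}\label{T}
\cT w(x,h)=\sup_\ell\ \E_h\big[D(\ell,T)+e^{-T}w(x+p(h)T-\ell(T-)-U,H')\big],
\end{equation}
where $\ell$ runs through the plans for $(x,h)$.

\begin{proposition}\label{dp}
$V$ is Borel, and $V(x,h)-x$ is non-decreasing in $x\ge0$ with values in $[0,1]$. Moreover, $V$ is the only Borel solution of $w=\cT w$ for which $w(x,h)-x$ is bounded on $[0,\infty)\times\cH$.
\end{proposition}

\begin{proposition}\label{lip}
Under (A2), for $x\ge0$ and $b,s\in(0,1]$,
\[
V(x+b,h)-V(x,h)\le\frac{2+C_1}{s(1-\gamma)}\,b\,W(x,h)^s .
\]
\end{proposition}

\section{Asymptotic properties of the optimal value function}\label{s4}

A finite grid requires control of the benefit of holding a large surplus. The next bound involves none of the constants in the assumptions.

\begin{proposition}\label{tail}
For $0\le y\le x$ and $h\in\cH$,
\[
0\le\big(V(x,h)-x\big)-\big(V(y,h)-y\big)\le e^{1-y}.
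\]
\end{proposition}

In general units the bound is $(p/q)e^{1-qy/p}$. According to \cite[Prop.~5.1]{AAM24}, and to \cite[Prop.~4.1]{AAM25} with switching rate $\xi=0$, the difference vanishes for $y\ge p/q$ when the intensity is observed. The following example, stated in general units, shows that this can fail.

\begin{proposition}\label{counter}
Consider the model of \cite{AAM24} with claims of size $1$, baseline intensity $1$, decay rate $d$, intensity jumps of size $6d$ at rate $1/4$, discount rate $q=1/4$ and safety loading $1/5$. Then $p=3$ and $p/q=12$. There is $x>12$ such that, for all sufficiently large $d$,
\[
V(x,1+d/2)-x>V(12,1+d/2)-12 ,
\]
where the second argument is the initial intensity.
\end{proposition}

Hence no sequence of functions with slope one above $p/q$ converges uniformly to this $V$. Economically, capital that is needed only during a short burst of claims costs almost no interest. In the proof of \cite[Prop.~4.1]{AAM25}, the non-negative term $-d(\lambda-\ul)V_\lambda$ is missing from the upper bound for the generator. The example makes no statement about the parameter values used in the numerical sections of those papers.

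\section{Numerical scheme for the auxiliary problem}\label{s5}

Fix $\delta\in(0,1/3]$. Let $[y]$ be the largest multiple of $\delta$ not exceeding $y$, let $R$ be the smallest multiple of $\delta$ with $R\ge\log(1/\delta)$, and put $\cG=\{0,\delta,\dots,R\}$. A function on $\cG$ is extended by
\[
w(y)=0\quad(y<0),\qquad w(y)=w([y]\wedge R)+([y]-R)^+\quad(y\ge0).
\]
A \emph{grid plan} is a plan with values in $\delta\mathbb N_0$ that is constant on $[R,\infty)$. For a draw $(T,H',F)$ and a function $g$ on $\mathbb R$, write
\[
\Gamma(g,z)=I_{\{T\le R\}}\,e^{-T}\int g(z-u)\,F(du).
\]
For $x\in\cG$ we define, with the supremum over grid plans,
\begin{equation}\label{Td}
\cT_\delta w(x,h)=\sup_\ell\ \E_h\big[D(\ell,T)+\Gamma\big(w(\cdot,H'),\,x+[p(h)T]-\ell(T-)\big)\big].
\end{equation}

\begin{proposition}\label{grid}
Under (A2), $\cT_\delta$ has a unique bounded Borel fixed point $V^\delta$ on $\cG\times\cH$, and
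\[
0\le V-V^\delta\le C\delta(r+R)^2\quad\text{on }[0,\infty)\times\cH,
\]
where $C$ depends only on $\gamma_0$ and $C_1$.
\end{proposition}

Let $Q(x,\ell,h)$ be the expectation in \eqref{Td} for $w=V^\delta$. We approximate it without a grid on $\cH$. Fix an integer $M\ge2$ and set $V_0=0$ on all of $\mathbb R\times\cH$. For $n\ge1$, a run of level $n$ at the state $h$ proceeds as follows.
\begin{enumerate}
\item Take independent draws $(T_{ji},H_{ji},F_{ji})$ from $\Prob_h$, for $0\le j<n$ and $1\le i\le M^{n-j}$.
\item For $j\ge1$, let $g_{ji}=V_j(\cdot,H_{ji})-V_{j-1}(\cdot,H_{ji})$, using two new independent runs.
\item With $\Gamma_{ji}$ formed from the draw $(j,i)$, set
\[
Q_n(x,\ell,h)=\frac1{M^n}\sum_iD(\ell,T_{0i})+\sum_{j=1}^{n-1}\frac1{M^{n-j}}\sum_i\Gamma_{ji}\big(g_{ji},\,x+[p(h)T_{ji}]-\ell(T_{ji}-)\big).
\]
\item Return $V_n(x,h)=\max_\ell Q_n(x,\ell,h)$ and a maximizing grid plan, for every $x\in\cG$.
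\end{enumerate}
The last step is a finite backward recursion, described in the Appendix. We charge one unit of cost for a draw from $\Prob_h$, for a value of $p$ or of the distribution function of $F$, and for an elementary operation on real numbers.

Put $f_k=F(((k-1)\delta,k\delta])$ for $k\in\mathbb Z$, $K_\delta(F)=\delta^{-1}\sum_k|f_k-f_{k-1}|$ and $\theta=(1+\gamma)/2$. We write $\|\cdot\|_2$ for the $L^2$ norm over the simulation.

\begin{proposition}\label{ml}
Assume (A2). Let $\kappa\ge1$ satisfy $K_\delta(F)a^{m(H')-m(h)}\le\kappa$ a.s.\ for all $h$, and let $M\ge(3120\kappa/(1-\gamma))^2$. Then, for $n\ge1$, $x\in\cG$ and $h\in\cH$,
\[
\Big\|\max_{y\in\cG,\,y\le x}\ \sup_\ell|Q_n(y,\ell,h)-Q(y,\ell,h)|\Big\|_2\le2\theta^nW(x,h).
\]
A run uses at most $(3M)^n$ draws, and $O((R/\delta)^2+n\log M)$ operations per draw.
\end{proposition}

The scheme also defines a strategy. At each event, with surplus $X$, pay out $X-x$, where $x=[X]\wedge R$. Then make a new run of level $n$ at the current state, and follow its maximizing plan for $x$ until the next event.

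\begin{proposition}\label{cost}
Assume (A2) and let $\eps\in(0,1/3]$. One can choose $\delta$, $M$ and $n$ so that, for every $h$,
\[
\Big\|\sup_{x\ge0}|V_n(x,h)-V(x,h)|\Big\|_2\le\eps,
\]
the strategy above has value at least $V(x,h)-\eps$ for all $x\ge0$, and a run costs at most $\exp(C\log^2(1/\eps))$. If also (A3) holds, the cost can be taken to be at most $\eps^{-C}$. The constant $C$ depends only on $\gamma_0$, $C_1$, $r$ and, in the second case, $K$.
\end{proposition}

\section{A compound shot-noise risk model with a general tipping point}\label{s6}

Let $\omega\in(0,\infty]$ be the tipping time. The regime is $j=-$ before $\omega$ and $j=+$ from $\omega$ on. In regime $j$, catastrophes arrive at Poisson rate $\beta_j\ge0$ and raise the intensity by independent positive amounts with law $F_Y^j$. Between catastrophes,
\[
\frac{d\lambda_t}{dt}=-d_j(\lambda_t-\ul_j),\qquad d_j>0,\quad\ul_j>0 .
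\]
Given this environment, claims arrive as a Poisson process with intensity $\lambda_t$ and have independent sizes with law $F_U^j$ on $(0,\infty)$. No ordering of the regimes and no moments are required. Put $\ul=\min_j\ul_j$, $d=\max_jd_j$ and $\beta=\max_j\beta_j$, and assume $\lambda_0\ge\ul$. Then
\begin{equation}\label{decay}
\lambda_t\ge\ul\quad\text{and}\quad\lambda_{t+s}\ge e^{-ds}\lambda_t\qquad(s,t\ge0).
\end{equation}

Let $\Xi$ be a list of at most $r$ \emph{announcements}, made at distinct positive times and carrying messages from a Borel space. The triple $(\lambda_0,\omega,\Xi)$ has an \emph{arbitrary} law, and the dynamics above hold conditionally on it. The tipping point is called \emph{announced} if a reserved message is sent at time $\omega$ whenever $\omega<\infty$, and at no other time.

The insurer observes the claims and the announcements. Catastrophes are either all unreported, or each is reported when it occurs, with a message whose law depends only on the size of the jump. The premium rate is revised at the observed events. It is a Borel function of the observed history with values in $[\underline p,1]$, where $\underline p>0$.

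The information state $h$ consists of the observed history and the conditional law of the hidden state, which comprises $\lambda_t$, $(\omega-t)^+$ and the pending announcements. We let $m(h)$ be $r$ minus the number of past announcements. The law of $\omega$ is thus part of $h$. The model of \cite{AAM25} is the case in which $\lambda_0$ is known, jumps are reported exactly, $\omega$ is Erlang, and the end of each stage is announced.

\begin{theorem}\label{main}
Let $\eps,\delta\in(0,1/3]$. The following statements hold with a constant $C$ that depends only on $r$, $\underline p$ and the parameters of the two regimes.
\begin{itemize}
\item[(a)] The model satisfies (A1) and (A2). In particular, $V$ is the unique Borel solution of $w=\cT w$ with $w-x$ bounded.
\item[(b)] $0\le V(x,h)-V^\delta(x,h)\le C\delta\log^2(1/\delta)$ for all $x\ge0$ and all information states $h$.
\item[(c)] At every $h$, the scheme of Section \ref{s5} approximates $V(\cdot,h)$ uniformly on $[0,\infty)$ with root mean square error at most $\eps$, and it defines an $\eps$-optimal strategy. The cost of the approximation, and of each decision, is at most $\exp(C\log^2(1/\eps))$.
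\item[(d)] Suppose that catastrophes are unreported, that $F_U^-$ and $F_U^+$ have densities of bounded variation, that either $F_U^-=F_U^+$ or the tipping point is announced, and that the premium does not depend on past claim sizes. Then the cost in (c) is at most $\eps^{-C}$.
\item[(e)] In addition to the conditions of (d), suppose that $\lambda_0$ and $F_Y^\pm$ have finite means. Suppose also that either $r=0$, or the tipping point is announced and $\lambda_0$ is independent of $\Xi$. Then an algorithm that simulates the intensity only unconditionally returns a function $\widehat V$ with $\E\sup_{x\ge0}|\widehat V(x)-V(x,h_0)|\le\eps$ at the initial state $h_0$, and a strategy with expected value at least $V(x,h_0)-\eps$. Its total expected cost is at most $\eps^{-C}$, where $C$ may now also depend on $\E\lambda_0$.
\end{itemize}
\end{theorem}

In (c) and (d), a draw from $\Prob_h$ includes the update of the filter and has unit cost. Part (e) dispenses with such draws. Its unit-cost primitives are elementary operations, values of $p$ and $F_U^\pm$, and the solution of an equation $c_1t+c_2(1-e^{-d_jt})=c_3$. It also samples at unit cost from the uniform law, from $F_Y^\pm$, from the law of $(\lambda_0,\omega)$, and from the law of the next announcement given the announcements up to the present time.

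In the model of \cite{AAM25}, with $k$ Erlang stages and a constant premium in each regime, the information state reduces to $(m,\lambda)$, where $m$ is the number of remaining stages. Let $\sigma(\lambda)$ be the largest point of $\{\ul+i\delta:0\le i\le\delta^{-3}\}$ that does not exceed $\lambda$.

\begin{corollary}\label{erlang}
In this model, replace the next intensity $\lambda'$ in \eqref{Td} by $\sigma(\lambda')$. The resulting fixed-point equation on a finite grid has a unique solution $w$, and
\[
\sup_{x,m,\lambda}|V(x,m,\lambda)-w(x,m,\sigma(\lambda))|\le C\delta\big(k+\log(1/\delta)\big)^2,
\]
where $C$ depends neither on $k$ nor on the rate of the stages.
\end{corollary}

\section{Examples}\label{s7}

In Examples 1 and 2 of \cite{AAM25} the claims are exponential or Erlang$(2)$, and the tipping point raises the catastrophe rate. Replace the Erlang tipping time by any law, and let the insurer see only the claims and the tipping point itself, at which the premium is adjusted. With known $\lambda_0$, Theorem \ref{main}(e) applies with $r=1$. If the tipping point is hidden as well, and the premium is constant or rated on past claim times, it applies with $r=0$. In this case the tipping time may be built from any number of hidden stages without changing the bounds.

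In Examples 3 and 4 of \cite{AAM25} the claim laws have atoms. Here parts (a)--(c) hold for every tipping law and every observation scheme of Section \ref{s6}, while Corollary \ref{erlang} covers the original setting.

\section{Conclusion}\label{s8}

Neither an Erlang tipping time nor full observability is needed to characterize and uniformly approximate the optimal dividends of a NatCat insurer. Under the conditions of Theorem \ref{main}(d), the infinite-dimensional filter does not prevent a polynomial cost. The exponents that we obtain are large, so these are statements about complexity, and we report no numerical experiments. We have not proved a polynomial bound for the simulation scheme when claims have atoms or catastrophes are reported. We also leave open whether the advantage of a tipping point for shareholders, observed numerically in \cite{AAM25}, persists under partial information.

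\appendix
\section{Appendices}

We write $p$ for $p(h)$, and $C$ for constants that may change from line to line. We repeatedly use $1-\gamma^s\ge s(1-\gamma)$ for $s\in(0,1]$, and $1+x\le2W(x,h)$ for $x\ge0$.

\subsection{Proofs of Sections \ref{s2} and \ref{s3}}

\pf{Lemma \ref{weight}} Let $Z=e^{-(T+U)/2}a^{m(H')-m(h)}$. By (A1), $\E_hZ\le\gamma_0+1/a\le\gamma$. Since $p\le1$ and $e^{-T}\le e^{-sT}$, we have $e^{-T}W(x+pT-U,H')^s\le Z^sW(x,h)^s$. Jensen's inequality completes the proof.\done

\pf{Proposition \ref{dp}} From \eqref{D} and $\ell(t)\le x+t$,
\begin{equation}\label{budget}
D(\ell,T)+e^{-T}\big(x+T-\ell(T-)+1\big)\le x+1 .
\end{equation}
Let $\mathcal W$ be the set of Borel functions for which $w-x$ is non-decreasing in $x\ge0$ with values in $[0,1]$. It is complete in the norm $\sup|w|/W$. For $w\in\mathcal W$, the plan $\ell\equiv x$ and \eqref{budget} give $x\le\cT w\le x+1$. Adding a constant to a plan shows that $\cT w-x$ is non-decreasing.

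Every plan $\ell$ admits step plans $\ell_k\le\ell$, with finitely many rational jump times and rational values, such that $\ell_k(t-)\to\ell(t-)$ for all $t>0$. Then $D(\ell_k,T)\to D(\ell,T)$, and the second term in \eqref{T} is at least as large for $\ell_k$ as for $\ell$. The supremum can therefore be taken over a fixed countable family, and $\cT w$ is Borel. By Lemma \ref{weight}, $\cT$ is a contraction on $\mathcal W$. Let $w^*$ be its fixed point.

For any strategy, with $A_n=\{X_0,\dots,X_n\ge0\}$, Lemma \ref{weight} gives
\begin{equation}\label{geo}
\E[e^{-\tau_n}W(X_n,H_n);A_n]\le\gamma^nW(x,h).
\end{equation}
Iterating $w^*=\cT w^*$ shows that the expected discounted dividends before $\tau_n$ are at most $w^*(x,h)$. Thus $V\le w^*$. Conversely, choose at each state the first plan of the countable family that is within $\eps$ of the supremum. By \eqref{geo}, the accumulated loss is at most $\eps W(x,h)/(1-\gamma)$, and the terminal term is at most $2\gamma^nW(x,h)\to0$. Hence $V=w^*$. If $w$ is another solution with $w-x$ bounded, then $\sup|w-V|/W$ is finite and at most $\gamma$ times itself, so $w=V$.\done

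\pf{Proposition \ref{lip}} Let $\Delta(x,h)=V(x+b,h)-V(x,h)$ and $c=\sup_{x\ge0,h}\Delta/W^s$, which is finite. If $\ell$ is a plan for $x+b$, then $(\ell-b)^+$ is a plan for $x$, and it loses at most $b$ in dividends. If $\ell(T-)\ge b$, the two plans lead to the same surplus after the event. Otherwise the second leads to $y=x+pT-U$, and the first to at most $y+b$. Therefore
\[
\Delta(x,h)\le b+\E_h\big[e^{-T}\big(V(y+b,H')-V(y,H')\big)\big].
\]
The event $\{y\ge0\}$ contributes at most $c\gamma^sW(x,h)^s$. On $\{-b\le y<0\}$ we have $U>0$ and $V(y+b,H')\le b+\psi(H')$, so by (A2) this event contributes at most $(1+C_1)b$. Hence $c\le(2+C_1)b+\gamma^sc$.\done

\subsection{Proofs of Section \ref{s4}}

\pf{Proposition \ref{tail}} The lower bound, and the upper bound for $y<1$, follow from Proposition \ref{dp}. Fix $x$, $h$ and an $\eps$-optimal strategy for $(x,h)$. Let $\tau$ be its ruin time and $L_t$ its cumulative dividends, held constant from $\tau$ on. Its value is $\E\int_0^\infty e^{-t}L_t\,dt$. Let $P_t$ and $S_t$ be the total premiums and claims, and define
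\[
Z_t=\max_{u\le t}(S_u-P_u),\quad\nu_z=\inf\{t:Z_t>z\},\quad\pi(z)=\E[e^{-\nu_z};\nu_z<\tau],\quad\Pi(y)=\int_y^\infty\pi(z)\,dz .
\]
The function $\pi$ is non-increasing, at most $1$, and zero for $z\ge x$.

For $y\in[0,x]$, the strategy $L^y=(L-(x-y))^+$ is admissible for the initial surplus $y$. Its ruin time is $\tau\wedge\nu_y$, from which on we hold it constant. We claim that for all $t\ge0$,
\begin{equation}\label{path}
L_t\le x-y+L_t^y+I_{\{\nu_y<\tau\}}(t-\nu_y)^+-\int_y^\infty I_{\{\nu_z\le t,\ \nu_z<\tau\}}\,dz .
\end{equation}
If $t<\nu_y$ or $\tau\le\nu_y$, the last two terms vanish and the claim is clear. If $\nu_y\le t<\tau$, the integral equals $Z_t-y$. The maximum defining $Z_t$ is attained in $[\nu_y,t]$, so $L_t\le x+P_t-S_t\le x-Z_t+(t-\nu_y)$, which implies \eqref{path}. The case $\nu_y<\tau\le t$ follows by passing to the left limit at $\tau$.

Integrating \eqref{path} against $e^{-t}dt$ and taking expectations gives
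\[
0\le\big(V(x,h)-x\big)-\big(V(y,h)-y\big)\le\eps+\pi(y)-\Pi(y).
\]
Thus $\Pi\le\eps-\Pi'$ a.e.\ on $[0,x]$, and $\Pi(0)\le\eps+1$. It follows that $\Pi(y)\le\eps+e^{-y}$. For $y\ge1$ we get $\pi(y)\le\Pi(y-1)\le\eps+e^{1-y}$. Letting $\eps\to0$ proves the result.\done

\pf{Proposition \ref{counter}} The mean intensity is $1+6/4$, so $p=3$. Let $\lambda=1+d/2$ and $t=d^{-1/2}$. All limits below are for $d\to\infty$. With probability $1-o(1)$ there is no catastrophe in $[0,t]$. Conditionally on this, the intensity at time $t$ is $\lambda'=1+(d/2)e^{-\sqrt d}\to1$, and the number $N$ of claims in $[0,t]$ is Poisson with mean $c_d\to1/2$. Let $N_\infty$ be Poisson with mean $1/2$, and put $v=\sup_{y\ge0}(V(y,\lambda')-y)\le12$. Paying out the premium until the first event gives
\[
v\ge V(0,\lambda')\ge\frac{3}{1/4+1/4+\lambda'}=2-o(1).
\]

Consider any strategy from surplus $12$, conditionally on no catastrophe in $[0,t]$. If it survives until $t$, its dividends up to $t$ plus its continuation value are at most $12+3t-N+v$. If it is ruined by the $k$th claim with $k\le N$, its dividends are at most $12+3t-N+(N-k+1)$. Let $\rho$ be the probability of this ruin event. By the strong Markov property, the expectation of $N-k+1$ on it is at most $(1+c_d)\rho$. The expected payoff is therefore at most
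\[
12+3t-c_d+v-(v-1-c_d)\rho .
\]
For $3t<1$, thirteen claims cause ruin. With $\rho_0=\Prob(N_\infty\ge13)>0$ we obtain
\[
V(12,\lambda)-12\le v-\tfrac12-\tfrac12\rho_0+o(1).
\]

Now fix an integer $x>12$ and pay nothing until $t$. The model satisfies (A1), as verified in Appendix \ref{a6}. So Proposition \ref{tail} gives $V(y,\lambda')\ge y+v-12e^{1-y/12}$ for $y\ge0$, and
\[
V(x,\lambda)-x\ge v-\tfrac12-12\,\E e^{1-(x-N_\infty)/12}-(x+12)\Prob(N_\infty>x)-o(1).
\]
Choose $x$ so large that the two terms depending on $x$ sum to less than $\rho_0/4$. Comparing the two bounds proves the claim.\done

\subsection{Proofs of Section \ref{s5}}

As functions of the jump times of a grid plan, $\ell(T-)$ and $D(\ell,T)$ are right-continuous. All suprema over grid plans can thus be restricted to jump times in $\mathbb Q\cup\{R\}$, and they are measurable.

\pf{Proposition \ref{grid}} Take $a=a_0$ and $s=1/(r+R)$, so that $1\le W^s\le e^{1/2}a_0$ on $\cG\times\cH$. By Lemma \ref{weight}, $\cT_\delta$ is a monotone contraction with constant $\gamma^s$ in the norm $\sup_{\cG\times\cH}|w|/W^s$. This gives $V^\delta$.

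Let $\widetilde V$ be the extension of the restriction of $V$ to $\cG$. Apply Proposition \ref{lip} below $R$, and Proposition \ref{tail} with $e^{1-R}\le e\delta$ above $R$. For some $\eta\le C\delta(r+R)$ and all $y\ge0$, this yields
\begin{equation}\label{eta}
V(y+\delta,h)-V(y,h)\le\eta,\qquad0\le V(y,h)-\widetilde V(y,h)\le\eta .
\end{equation}
Grid plans are plans and $V$ is non-negative and non-decreasing, so $\cT_\delta\widetilde V\le V$ on $\cG$. By monotone iteration, $V^\delta\le\widetilde V\le V$.

For the converse, let $x\in\cG$ and let $\ell$ be any plan. Define the grid plan $\ell'(t)=([\ell(t\wedge R)]-\delta)^+$. We compare the payoff of $\ell$ in $\cT V$ with that of $\ell'$ in $\cT_\delta\widetilde V$.
\begin{itemize}
\item The dividends up to time $R$ differ by at most $2\delta$, by \eqref{D}.
\item On $\{T>R\}$, the later dividends and the continuation value of $\ell$ total at most $e^{-R}(x+R+1)\le\delta(2R+1)$, by \eqref{budget} applied from time $R$.
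\item On $\{T\le R,\ \ell(T-)\ge\delta\}$, we have $x+[pT]-\ell'(T-)\ge x+pT-\ell(T-)$. So the loss in the continuation value is at most $\eta$.
\item On $\{T\le R,\ \ell(T-)<\delta\}$, we have $\ell'(T-)=0$. Put $y=x+pT-U$ and $y'=x+[pT]-U\in(y-\delta,y]$. If $y'\ge0$, the loss is at most $2\eta$. If $y<0$, there is no loss. If $y'<0\le y$, then $U>0$, $y\in[0,\delta)$, and the loss is at most $\delta+\psi(H')$. By (A2) this last case contributes at most $(1+C_1)\delta$.
\end{itemize}
Hence $0\le V-\cT_\delta\widetilde V\le C\delta(r+R)$ on $\cG\times\cH$. Dividing by $1-\gamma^s\ge(1-\gamma)/(r+R)$ bounds $V-V^\delta$ on the grid. The second part of \eqref{eta} extends the bound to all $x\ge0$.\done

\medskip
The next lemma is the main estimate for the simulation scheme. For $g:\mathbb R\to\mathbb R$ let $g^*(y)=\sup_{z\le y}|g(z)|$.

\begin{lemma}\label{emp}
Fix $h$ and $x\in\cG$, and let $\kappa$ be as in Proposition \ref{ml}. Let $(T_i,H_i,F_i,g_i)$, $1\le i\le k$, be i.i.d., with $(T_i,H_i,F_i)$ drawn from $\Prob_h$. Suppose that $g_i(y)=g_i([y])$, that $g_i(y)=0$ for $y<0$, and that the conditional $L^2$ norm of $g_i^*(y)$ given the draw is at most $\eta W(y,H_i)$ for all $y$. For $y\in\cG$ with $y\le x$ and a grid plan $\ell$ for $(y,h)$, put $\xi_i(y,\ell)=\Gamma_i(g_i,y+[pT_i]-\ell(T_i-))$. Then
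\[
\Big\|\sup_{y,\ell}\Big|\frac1k\sum_{i=1}^k\big(\xi_i(y,\ell)-\E\xi_i(y,\ell)\big)\Big|\Big\|_2\le\frac{240\,\kappa\,\eta\,W(x,h)}{\sqrt k}.
\]
\end{lemma}

\pf{Lemma \ref{emp}} For $z\in\delta\mathbb Z$ we have $\int g_i(z-u)F_i(du)=\sum_lg_i(z-l\delta)f_l$, where $f_l$ is formed from $F_i$. Summation by parts gives
\[
|\Gamma_i(g_i,z)-\Gamma_i(g_i,z-\delta)|\le\delta K_\delta(F_i)\,e^{-T_i}g_i^*(z).
\]
Let $z_i=x+[pT_i]$. Define $\varphi_i$ on $[0,1]$ by $\varphi_i(0)=0$, by $\varphi_i(e^{-b/4})=\Gamma_i(g_i,z_i-b)$ for $b\in\delta\mathbb N_0$, and by linear interpolation. It vanishes near zero, and we extend it by constants to $\mathbb R$. The nodes for $b$ and $b+\delta$ are at distance at least $\delta e^{-b/4}/5$. Hence $\varphi_i$ is Lipschitz with constant
\[
\Lambda_i=5K_\delta(F_i)\,e^{-T_i}\sum_{l=0}^\infty e^{(l+1)/4}g_i^*(z_i-l).
\]
We have $W(z_i-l,H_i)=e^{-l/2}W(z_i,H_i)$ and $e^{-T_i}W(z_i,H_i)\le a^{m(H_i)-m(h)}W(x,h)$. Since $e^{1/4}\sum_{l\ge0}e^{-l/4}\le6$, Minkowski's inequality given the draw yields
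\[
\|\Lambda_i\|_2\le30\,\kappa\,\eta\,W(x,h).
\]

Now $\xi_i(y,\ell)=\varphi_i(u(T_i))$, where $u(t)=\exp(-(x-y+\ell(t-))/4)$ is non-increasing with values in $[0,1]$. Let $\epsilon_i$ be independent symmetric signs. By symmetrization, the quantity to be estimated is at most
\[
\frac2k\Big\|\sup_u\Big|\sum_i\epsilon_i\varphi_i(u(T_i))\Big|\Big\|_2 .
\]
We use the contraction inequality \cite[Thm.~4.12]{LT}. It states that for $1$-Lipschitz maps $\phi_i$ with $\phi_i(0)=0$, a bounded set $A\subset\mathbb R^k$ and a convex increasing $\Phi:[0,\infty)\to[0,\infty)$,
\[
\E\,\Phi\Big(\tfrac12\sup_{t\in A}\Big|\sum_i\epsilon_i\phi_i(t_i)\Big|\Big)\le\E\,\Phi\Big(\sup_{t\in A}\Big|\sum_i\epsilon_it_i\Big|\Big).
\]
Apply it conditionally on the sample, with $\Phi(t)=t^2$ and $\phi_i(t)=\varphi_i(t/\Lambda_i)$, omitting terms with $\Lambda_i=0$. This gives the bound $(4/k)\|\sup_u|\sum_i\epsilon_i\Lambda_iu(T_i)|\|_2$.

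Order the sample by $T_i$. By Abel summation, the last supremum is at most the largest modulus of a partial sum of the $\epsilon_i\Lambda_i$. By Doob's inequality, its $L^2$ norm is at most $2\sqrt k\,\|\Lambda_1\|_2$. Altogether we obtain $8\|\Lambda_1\|_2/\sqrt k$.\done

\pf{Proposition \ref{ml}} \emph{Error.} For $n\ge1$, let $e_n$ be the supremum over $(x,h)$ of the norm in the proposition divided by $W(x,h)$. Put $e_0=2$. Since $0\le V^\delta(y,h)\le2W(y,h)$, we have
\[
\|(V_n(\cdot,h)-V^\delta(\cdot,h))^*(y)\|_2\le e_nW(y,h)\qquad(n\ge0,\ y\in\mathbb R).
\]
The expectation of $Q_n$ telescopes to the expectation in \eqref{Td} with $w$ replaced by an independent run $V_{n-1}$. By Lemma \ref{weight}, $|\E Q_n-Q|\le\gamma e_{n-1}W(x,h)$ for all $y\le x$ and all $\ell$.

The average of the $D(\ell,T_{0i})$ is the integral of the empirical survival function of $T$ against $e^{-t}d\ell(t)$, a measure of mass at most $x+1$. By symmetrization and Doob's inequality, the uniform error of that survival function has $L^2$ norm at most $4M^{-n/2}$. So this term fluctuates by at most $8M^{-n/2}W(x,h)$. For $j\ge1$, Lemma \ref{emp} applies with $\eta=e_j+e_{j-1}$. With $B=240\kappa$ we get
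\[
e_n\le\gamma e_{n-1}+BM^{-n/2}+B\sum_{j=1}^{n-1}M^{-(n-j)/2}(e_j+e_{j-1}).
\]
Suppose $e_j\le2\theta^j$ for $j<n$. Since $\theta\ge1/2$, we have $e_j+e_{j-1}\le6\theta^j$. Also $\rho=1/(\theta\sqrt M)\le1/2$, and $13B/\sqrt M\le1-\gamma$ by the choice of $M$. Therefore
\[
e_n\le2\gamma\theta^{n-1}+13B\rho\,\theta^n\le(1+\gamma)\theta^{n-1}=2\theta^n .
\]

\emph{Cost.} The number $c_n$ of draws satisfies $c_0=0$ and
\[
c_n\le M^n+\sum_{j=1}^{n-1}M^{n-j}(1+c_j+c_{j-1}).
\]
Thus $u_n=c_n/M^n$ satisfies $u_n\le2+2\sum_{j=1}^{n-1}u_j$, and $u_n\le3^n$ by induction.

It remains to carry out the maximization. Let $\Theta$ consist of $0$, the times $T_{ji}\le R$, and the times $l\delta/p\le R$ with $l\in\mathbb N$. For consecutive points $t<t'$ of $\Theta$, replace $\ell$ on $[t,t')$ by $\ell(t'-)$. From the last point on, replace it by $\ell(R)$. The result is a grid plan, because $x+[pt]$ changes on $[0,R]$ only at points of $\Theta$. The values $\ell(T_{ji}-)$ with $T_{ji}\le R$ are unchanged, and $D$ does not decrease. So it suffices to pay at times in $\Theta$.

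This is a backward recursion over $\Theta$ with state $x+[pt]-\ell(t)\in\{0,\delta,\dots,2R\}$. Each step takes $O(R/\delta)$ operations by a running maximum, and tabulating one $\Gamma_{ji}$ takes $O((R/\delta)^2)$. Sorting the times accounts for the term $n\log M$.\done

\pf{Proposition \ref{cost}} Take $\delta=c\eps^2$, with $c$ so small that the error in Proposition \ref{grid} is at most $\eps/2$. We always have $K_\delta(F)\le2/\delta$. If $F$ has a density $f$ of total variation at most $K$, then
\[
K_\delta(F)\le\delta^{-1}\int|f(u)-f(u-\delta)|\,du\le K .
\]
In general, take $a=a_0$ and $\kappa=2/\delta$, so that $M=O(\delta^{-2})$. Under (A3), take $a=\max(a_0,2/\delta)$ and $\kappa=\max(K,1)$, so that $M$ does not depend on $\eps$. In both cases some $n\le C\log(1/\eps)$ satisfies
\[
\frac{4\theta^nW(R,h)}{1-\gamma}\le\frac\eps2\quad\text{for all }h .
\]
Proposition \ref{ml} with $x=R$ now gives the bounds on the error and the cost.

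For the strategy, note that $V^\delta$ is non-negative and non-decreasing in the surplus, since a plan for $x$ is also a plan for $x+\delta$. Moreover, $V^\delta(X,h)\le X-x+V^\delta(x,h)$ for $x=[X]\wedge R$. The selected plan satisfies
\[
\E\,Q(x,\ell,h)\ge V^\delta(x,h)-4\theta^nW(x,h).
\]
Hence the expected dividends until the next event, plus the expected discounted value of $V^\delta$ at that event, are at least $V^\delta(X,h)-4\theta^nW(x,h)$. Sum over the events and apply \eqref{geo} from the first grid point, which is at most $R$. The terminal term tends to zero, and the total loss is at most $4\theta^nW(R,h)/(1-\gamma)\le\eps/2$.\done

\subsection{Proofs of Section \ref{s6}}\label{a6}

\pf{Theorem \ref{main}(a)--(d)} Let $\cH$ be the set of pairs consisting of an observed history and a law of the hidden state, with $\lambda\ge\ul$ and at most $m(h)$ pending announcements. The hidden state is Markov. Its conditional law after the next observation can be chosen as a Borel function of the prior and that observation, see \cite[Ch.~10]{BS}. This defines $\Prob_h$, with $F$ the point mass at the observed loss. The intensity is locally bounded and at least $\ul$, so $T<\infty$ and $\tau_n\to\infty$ a.s. Claims, reports and announcements a.s.\ do not coincide.

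\emph{Assumption (A1).} Put $\gamma_U=\max_j\int e^{-u/2}F_U^j(du)<1$. Let $A$ be the expectation of $e^{-T/2}$ on the event that the next observation is a report. Then $A\le\beta/(\beta+1/2)$, and the next observation is a claim with probability at most $1-A$. The expectation in (A1) is therefore at most
\[
A+\gamma_U(1-A)\le1-\frac{1-\gamma_U}{2\beta+1}=:\gamma_0 .
\]

\emph{Assumption (A2).} Write $\lambda_0$ for the current intensity under $\Prob_h$, and put $c=1-\gamma_U$. Let $\tau^\circ$ be the first time at which the total claims $S_t$ exceed $x+t$. Any strategy has paid at most $x+t\wedge\tau^\circ$ by time $t$. Hence
\[
V(x,h)-x\le\int_0^\infty e^{-t}\,\Prob_h(\tau^\circ>t)\,dt .
\]
By Markov's inequality and the Laplace transform of a compound Poisson sum,
\[
\Prob_h(\tau^\circ>t)\le e^{(x+t)/2}\,\E_he^{-S_t/2}\le e^{(x+t)/2}\,\E_h\exp\Big(-c\int_0^t\lambda_u\,du\Big).
\]
By \eqref{decay}, $\int_0^t\lambda_u\,du\ge\lambda_0\min(t,1/d)/2$. Splitting the time integral at $1/d$ gives
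\begin{equation}\label{franchise}
V(x,h)-x\le\frac{2+4d}{c}\,e^{x/2}\,\E_h[1/\lambda_0].
\end{equation}
In particular, $\psi(H')\le C\,\E_h[1/\lambda_T\mid\text{the next observation}]$. The event in (A2) is determined by that observation. Under full information, the claims have compensator $\lambda_tF_U^{j(t)}(du)\,dt$, where $j(t)$ is the regime. Thus
\begin{align*}
\E_h[\psi(H');U>0,\ pT-U\in B]&\le C\,\E_h[1/\lambda_T;U>0,\ pT-U\in B]\\
&=C\,\E_h\int_0^TF_U^{j(t)}(pt-B)\,dt\\
&\le C\sum_j\int_0^\infty F_U^j(pt-B)\,dt\le\frac{2C|B|}{\underline p}.
\end{align*}
The constants $\gamma_0$ and $C_1$ depend neither on $r$ nor on the law of $(\lambda_0,\omega,\Xi)$. Parts (a)--(c) follow from Propositions \ref{dp}, \ref{grid} and \ref{cost}.

\emph{Part (d).} If the tipping point is announced, restrict $\cH$ to the invariant set of states under which it is announced and the present regime is known. Under the conditions of (d), the size of a claim is conditionally independent of the hidden state, given the times and messages observed so far. We may thus delete the claim sizes from the information state and take $F=F_U^j$ at a claim, where $j$ is known or irrelevant. Every other event is an announcement and lowers $m$. So (A3) holds, and Proposition \ref{cost} applies.\done

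\pf{Theorem \ref{main}(e)} Let a \emph{seed} $\zeta$ consist of $\lambda_0$ and two independent catastrophe processes on $[0,\infty)$, one for each regime. If $r=0$, include $\omega$ in the seed. Then $\zeta$ is independent of $\Xi$, and the intensity up to time $t$ is a function of $\zeta$ and the announcements up to $t$.

Draw independent seeds $\zeta^1,\dots,\zeta^N$. In the \emph{empirical model}, $\Xi$ keeps its law, and $\zeta$ is replaced by $\zeta^{\iota}$ for a hidden uniform index $\iota$ independent of $\Xi$. This is again a hidden Markov model with Cox arrivals that satisfy \eqref{decay}, and it has no reports. The preceding proof used nothing else about the intensity. So (A1)--(A3) hold with constants that do not depend on the seeds.

Given claims at $t_1,\dots,t_l$ and the announcements up to time $t$, the index $i$ has posterior weight proportional to
\[
\exp\Big(-\int_0^t\lambda^i_u\,du\Big)\prod_{k\le l}\lambda^i_{t_k}>0,
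\]
and $\iota$ is conditionally independent of the future announcements. To draw the next event, sample the index, the next announcement, and the next claim time in the absence of an announcement, and take the earlier of the two times.

\emph{Step 1: a likelihood bound.} Fix $n\ge1$. Let $t_1<\dots<t_n$ be the first claim times, $t_0=0$, and $b_k=t_k-t_{k-1}$. Let $\mu$ be the law on $\mathbb R^n$ under which the increments of $(\log b_k)$, with $\log b_0=0$, are independent with density $e^{-|u|}/2$. Let $\rho(\zeta,\Xi;\cdot)$ be the density with respect to $\mu$ of the conditional law of $(\log b_k)_{k\le n}$. We show that in the true model
\begin{equation}\label{lik}
\Prob(\rho>e^{Cn})\le2e^{-n}.
\end{equation}

The variables $E_k=\int_{t_{k-1}}^{t_k}\lambda_u\,du$ are independent standard exponentials. Let $v_k$ be the total variation of $\log\lambda$ on $[t_{k-1},t_k]$, and $v=\sum_kv_k$. For $t$ in this interval, $|\log(b_k\lambda_t/E_k)|\le v_k$. The conditional Lebesgue density of $(\log b_k)$ is therefore
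\[
\prod_kb_k\lambda_{t_k}e^{-E_k}\le\prod_ke^{v_k}E_ke^{-E_k}\le e^v .
\]
Taking $t=t_{k-1}$ in two adjacent intervals gives, for $k\ge2$,
\[
|\log b_k-\log b_{k-1}|\le v_k+v_{k-1}+|\log E_k|+|\log E_{k-1}| .
\]
Similarly, $|\log b_1|\le v_1+|\log E_1|+|\log\lambda_0|$. Hence
\[
\log\rho\le n\log2+3v+2\sum_k|\log E_k|+|\log\lambda_0| .
\]
By \eqref{decay}, $v\le\log(\lambda_{t_n}/\lambda_0)+2d\,t_n$ and $t_n\le\sum_kE_k/\ul$. By Chernoff's bound, $\sum_k(E_k+|\log E_k|)\le C'n$ outside an event of probability $e^{-n}$. On $[0,C'n/\ul]$, the intensity is at most $\lambda_0+\max_j\ul_j$ plus the sum of all jumps of the seed in that interval. This bound has mean $O(n)$, so it is $O(ne^n)$ outside an event of probability $e^{-n}$. This proves \eqref{lik}.

\emph{Step 2: comparison of the models.} Let $\Delta_n$ be the total variation distance between the laws, in the two models, of $\Xi$ together with the first $n$ claim times and sizes. Given $\Xi$ and the times, the sizes have the same law in both models. Thus
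\[
\Delta_n=\frac12\,\E_\Xi\int\Big|\frac1N\sum_i\rho(\zeta^i,\Xi;\cdot)-\E_\zeta\,\rho(\zeta,\Xi;\cdot)\Big|\,d\mu .
\]
We use the truncation argument familiar from importance sampling, cf.\ Chatterjee and Diaconis \cite{CD}, and split $\rho$ at a level $A$. The average of the parts below $A$ has variance at most $A\,\E_\zeta\rho/N$. The part above $A$ has expected integral $\Prob(\rho>A)$. By Jensen's inequality,
\[
\E\Delta_n\le\sqrt{A/N}+\Prob(\rho>A).
\]
With $A=e^{Cn}$ and $N=\lceil e^{(C+2)n}\rceil$, this is at most $3e^{-n}$.

Let $y=\log(1/\eps)$ and $a=a_0$. Choose $n=O(\log(1/\eps))$ with $\gamma^nW(y,h_0)\le\eps$ and $(y+1)e^{-n}\le\eps$. Consider an initial surplus $x\le y$ and any rule that assigns plans to observed histories. Its discounted dividends before the $n$th event lie in $[0,y+1]$ and are a function of the variables compared in $\Delta_n$. By \eqref{geo}, its later dividends are worth at most $2\eps$ in either model. So its values in the two models differ by at most $(y+1)\Delta_n+2\eps$, uniformly in $x$ and in the rule. This bound has mean at most $5\eps$. By Proposition \ref{tail}, a surplus $x>y$ can be reduced to $y$ by an immediate payment, at a loss of at most $e\eps$ in either model.

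Now apply Proposition \ref{cost} to the empirical model, and let the resulting strategy stop paying at the $n$th event. The value and the strategy have error $O(\eps)$ in the true model. Rescaling $\eps$ gives the stated accuracy.

\emph{Step 3: cost.} Both $N$ and the number of draws are at most $\eps^{-C}$. Every simulated or real waiting time is at most $1/\ul$ times a standard exponential that is independent of the seeds. Hence the seeds are needed only up to a time that is independent of them and has mean at most $\eps^{-C}$. The expected number of catastrophes to be generated is then polynomial in $1/\eps$. Each draw, with its update of the weights, needs a bounded number of passes over the seeds, their catastrophes and the announcements.\done

\pf{Corollary \ref{erlang}} Let $x\in\cG$. Suppose first that $\lambda-\sigma(\lambda)<\delta$. Use the same catastrophes and stages for both initial intensities. The two intensity paths then differ by at most $\delta\exp(-t\min_jd_j)$. So the claims can be coupled to agree outside an event of probability $\delta/\min_jd_j$. Payoffs lie in $[0,R+1]$, and therefore
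\[
|V(x,m,\lambda)-V(x,m,\sigma(\lambda))|\le C\delta R .
\]
Otherwise $\lambda\ge\sigma(\lambda)\ge\delta^{-2}/2$, and the same bound follows from \eqref{franchise}, since $e^{R/2}\le2\delta^{-1/2}$.

The weight $W$ does not depend on $\lambda$, so the modified operator is still a contraction with constant $\gamma^s$, where $s=1/(k+R)$. Applied to $V$, it differs from $\cT_\delta\widetilde V$ by at most $C\delta R$. The proof of Proposition \ref{grid} with $r=k$ now gives the bound on the finite grid. The last display and \eqref{eta} extend it to all $(x,m,\lambda)$.\done

\begin{thebibliography}{99}
\bibitem{AAM24} Albrecher, H., Azcue, P. and Muler, N. (2024). Optimal dividend strategies for a catastrophe insurer. \textit{Frontiers of Mathematical Finance} \textbf{3}(2), 304--344. Numbering as in arXiv:2311.05781.
\bibitem{AAM25} Albrecher, H., Azcue, P. and Muler, N. (2025). Optimal dividends for a NatCat insurer in the presence of a climate tipping point. arXiv:2504.19151.
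\bibitem{ACL} Aubert, P., Chevalier, E. and Ly Vath, V. (2025). Optimal dividend and capital injection under self-exciting claims. arXiv:2511.19701.
\bibitem{AM21} Azcue, P. and Muler, N. (2021). A multidimensional problem of optimal dividends with irreversible switching: a convergent numerical scheme. \textit{Appl. Math. Optim.} \textbf{83}, 1613--1649.
\bibitem{BJKK} Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. \textit{Appl. Math. Optim.} \textbf{91}, 26.
\bibitem{BS} Bertsekas, D.P. and Shreve, S.E. (1978). \textit{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, New York.
\bibitem{BCCS} Brachetta, M., Callegaro, G., Ceci, C. and Sgarra, C. (2024). Optimal reinsurance via BSDEs in a partially observable model with jump clusters. \textit{Finance and Stochastics} \textbf{28}, 453--495.
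\bibitem{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \textit{Ann. Appl. Probab.} \textbf{28}, 1099--1135.
\bibitem{Davis} Davis, M.H.A. (1993). \textit{Markov Models and Optimization}. Chapman and Hall, London.
\bibitem{DA} De Angelis, T. (2020). Optimal dividends with partial information and stopping of a degenerate reflecting diffusion. \textit{Finance and Stochastics} \textbf{24}, 71--123.
\bibitem{deF} De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \textit{Transactions of the 15th Int. Congress of Actuaries} \textbf{2}, 433--443.
\bibitem{GLH} Gao, Z., Lv, Y. and He, J. (2026). Reinforcement learning for dividend optimization in partially observed regime-switching diffusion model. arXiv:2601.20387.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer, Berlin.
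\bibitem{Lenton} Lenton, T.M., Rockstr\"om, J., Gaffney, O., Rahmstorf, S., Richardson, K., Steffen, W. and Schellnhuber, H.J. (2019). Climate tipping points -- too risky to bet against. \textit{Nature} \textbf{575}, 592--595.
\bibitem{LST} Leobacher, G., Sz\"olgyenyi, M. and Thonhauser, S. (2014). Bayesian dividend optimization and finite time ruin probabilities. \textit{Stochastic Models} \textbf{30}(2), 216--249.
\bibitem{MRZ} Meunier, M., Reisinger, C. and Zhang, Y. (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
\bibitem{Miao} Miao, L. (2026). When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827.
\bibitem{Sz} Sz\"olgyenyi, M. (2015). Dividend maximization in a hidden Markov switching model. \textit{Statistics and Risk Modeling} \textbf{32}, 143--158.
\end{thebibliography}

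\end{document}
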